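# A short proof of the sample-size bounds for multiple-output threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Shawe-Taylor and Anthony's theorem that a feedforward threshold network generalizes from a sample whose size does not depend on its number of outputs. The probabilistic part of the proof consists of expanding a product and observing that every non-constant term has mean zero. Exact and approximate training are both covered, with smaller constants than in the original.

## 1. Introduction

This paper concerns a theorem of Shawe-Taylor and Anthony [14], who extended the work of Baum and Haussler [3] to threshold networks with several outputs. An example counts as an error if any one output is wrong. For a network with $n$ computation nodes and $W$ weights, the theorem says that

$$m=O\left(\frac W\epsilon\log_2\frac n\epsilon\right) \tag{1}$$

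examples suffice to learn to accuracy $\epsilon$. Its explicit form is as follows. With probability greater than $1-\delta$, every choice of weights that is correct on a sample of size at least

$$\frac1{\epsilon(1-\sqrt\epsilon)}\left[\ln\frac{1.3}\delta+4(W+n)\log_2(en)\ln\frac6\epsilon\right] \tag{2}$$

has error less than $\epsilon$. If errors are tolerated on a fraction $(1-\gamma)\epsilon$ of the sample, the same holds for samples of size at least

$$\frac1{\gamma^2\epsilon(1-\sqrt\epsilon)}\left[4\ln\frac4\delta+12(W+n)\log_2(en)\ln\frac4{\gamma^{2/3}\epsilon}\right]. \tag{3}$$

These are corollaries 4.3 and 4.4 of [14]. They are deduced there from the bound $2W\log_2(en)$ on the Vapnik–Chervonenkis (VC) dimension. Shawe-Taylor [13] later sharpened the sample sizes and allowed equivalences among the weights.

Most of the work behind (2) and (3) lies in two general theorems which [14] quotes. Both descend from the double-sample argument of Vapnik and Chervonenkis [16]. The theorem for exact training [1,15] obtains its constant from a second sample of specially chosen length. The theorem for approximate training [4] comes from a relative deviation inequality. The standard proof of that inequality [2] combines Hoeffding's inequality with a delicate lower bound on the probability that a binomial variable exceeds its mean [8].

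Several simplifications of this theory are known. Catoni [5] averages exponential moments over exchanges between samples, and Zhivotovskiy and Hanneke [18] symmetrize a shifted empirical process. Csikós and Mustafa [7] dispense with the second sample on finite domains by iterating Chernoff's bound, at a cost in the constants. For exact training, Høgsgaard [9] uses a short second sample consisting entirely of errors.

The closest argument to ours is that of Portier [11], who replaces the binomial estimate by Jensen's inequality. For approximate training he uses a convexity lemma, a sub-Gaussian estimate and a division into cases. For exact training he gives a very short weighted count of error patterns, with decay $2^{-\epsilon m}$. That rate makes the coefficient of $\ln(1/\delta)$ equal to $1/(\epsilon\ln2)$, which is too large to give (2) when $\epsilon$ and $\delta$ are small.

Our starting point is a product familiar from the theory of testing by betting [10,17]. If a fixed hypothesis has error probability $p$, and $a_i$ indicates an error on example $i$, then

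$$\prod_{i=1}^m\bigl(1+\theta(p-a_i)\bigr)$$

has mean 1. For suitable $\theta$ it is exponentially large when the sample understates the error. Each factor is affine in $p$, so $p$ can be replaced by the error indicator of a fresh example with no loss on average. After this replacement, every non-constant term in the expansion changes sign under an exchange of two examples. This cancellation does the work of both general theorems, and I have not found it used for that purpose before. The second sample and the exchanges are due to [16], and the counting ideas used below are those of Cover [6] and of [3,14].

Section 2 fixes the definitions and section 3 gives the cancellation argument. Section 4 counts the behaviours of a network and derives (1), (2), (3) and the dimension bound. Section 5 compares the proof with its predecessors. None of the proofs relies on a cited result.

## 2. PAC learning

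Let $H$ be a set of measurable functions from an input space $X$ to a countable set $Y$, and let $\nu$ be a probability measure on $X\times Y$. This includes the case of inputs labelled by a target function. For an example $z=(x,y)$, put $\ell_h(z)=1$ if $h(x)\ne y$ and $\ell_h(z)=0$ otherwise. A *sample* $\boldsymbol z=(z_1,\ldots,z_m)$ is drawn according to $\nu^m$. The *actual error* and *observed error* of $h$ are

$$\mathrm{er}_\nu(h)=\int\ell_h\,d\nu,\qquad \mathrm{er}_{\boldsymbol z}(h)=\frac1m\sum_{i=1}^m\ell_h(z_i).$$

For probably approximately correct (PAC) learning we want it to be likely that all hypotheses with small observed error have small actual error.

The *error pattern* of $h$ on $\boldsymbol z$ is $(\ell_h(z_1),\ldots,\ell_h(z_m))$. The *growth function* $\Pi_H(m)$ is the greatest number of distinct error patterns that $H$ produces on a sequence of $m$ examples. The *VC dimension* of $H$ is the supremum of the integers $D$ with $\Pi_H(D)=2^D$. These definitions agree with those made in [14] through the graphs of the functions.

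We assume that the set of samples on which any given error pattern occurs is measurable, and we verify this for networks in section 4. A set is said to have probability at most $\delta$ if it lies in a measurable set of measure at most $\delta$.

## 3. PAC learning by cancellation

For $0\le\theta\le1$ and $h\in H$, define

$$B_h(\boldsymbol z)=\prod_{i=1}^m\bigl(1+\theta(\mathrm{er}_\nu(h)-\ell_h(z_i))\bigr).$$

**Lemma 3.1.** For any $K>0$, the probability that $B_h(\boldsymbol z)\ge K$ for some $h\in H$ is at most $\Pi_H(2m)/K$.

*Proof.* Draw an independent sample $\boldsymbol z'$ of length $m$. Let $P\subseteq\{0,1\}^m\times\{0,1\}^m$ be the set of error patterns of $H$ on $(\boldsymbol z,\boldsymbol z')$, and put

$$T=\sum_{(a,b)\in P}\ \prod_{i=1}^m\bigl(1+\theta(b_i-a_i)\bigr)=\sum_{I\subseteq\{1,\ldots,m\}}\theta^{|I|}\sum_{(a,b)\in P}\ \prod_{i\in I}(b_i-a_i).$$

Exchanging $z_i$ with $z_i'$ preserves the distribution of the samples and exchanges $a_i$ with $b_i$ in every pattern. If $i\in I$, this reverses the sign of the term indexed by $I$, which therefore has mean zero. Only $I=\emptyset$ remains, so

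$$\mathbb E\,T=\mathbb E\,|P|\le\Pi_H(2m).$$

The products defining $T$ are non-negative, so for every $h\in H$

$$T\ge\prod_{i=1}^m\bigl(1+\theta(\ell_h(z_i')-\ell_h(z_i))\bigr).$$

Averaging over the independent examples $z_i'$ gives $\mathbb E_{\boldsymbol z'}T\ge B_h(\boldsymbol z)$ for all $h$ and $\boldsymbol z$. Now apply Markov's inequality to $\mathbb E_{\boldsymbol z'}T$. □

The two kinds of training correspond to two values of $\theta$.

**Theorem 3.2.** Let $0<\epsilon<1$ and $0<\gamma\le1$.

(a) The probability that some $h\in H$ has $\mathrm{er}_\nu(h)\ge\epsilon$ and $\mathrm{er}_{\boldsymbol z}(h)=0$ is at most

$$\Pi_H(2m)(1+\epsilon)^{-m}.$$

(b) The probability that some $h\in H$ has $\mathrm{er}_\nu(h)\ge\epsilon$ and $\mathrm{er}_{\boldsymbol z}(h)\le(1-\gamma)\mathrm{er}_\nu(h)$ is at most

$$\Pi_H(2m)\exp(-\gamma^2\epsilon m/4).$$

*Proof.* By lemma 3.1 it is enough to bound $B_h$ from below for such an $h$. In (a), take $\theta=1$. Then $B_h\ge(1+\epsilon)^m$.

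In (b), take $\theta=\gamma/2$ and write $p=\mathrm{er}_\nu(h)$ and $q=\mathrm{er}_{\boldsymbol z}(h)$, so that $q\le p$. The $m$ numbers $p-\ell_h(z_i)$ have mean $p-q\ge\gamma p$ and mean square

$$q(1-p)^2+(1-q)p^2\le p(1-p)+p^2=p.$$

Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain $\ln B_h\ge m(\theta\gamma p-\theta^2p)\ge\gamma^2\epsilon m/4$. □

## 4. Sample sizes for threshold networks

A *feedforward linear threshold network* has $s$ real inputs, a bias node with constant value 1, and computation nodes $1,\ldots,n$. Node $j$ receives a vector $v\in\mathbb R^{d(j)}$ made up of the values of the bias node and of specified inputs and earlier nodes. It has a weight vector $w_j\in\mathbb R^{d(j)}$, and it outputs 1 if $w_j\cdot v>0$ and 0 otherwise. Any $t$ of the computation nodes may be designated as outputs. A *state* is a choice of all the weights, and $H$ is the set of functions from $\mathbb R^s$ to $\{0,1\}^t$ computed by the states. We put $W=\sum_jd(j)$, so that $W$ includes the biases.

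The measurability assumption holds because rational states produce every error pattern. Indeed, on finitely many inputs, lowering the biases slightly preserves all node outputs and makes all weighted sums non-zero. Any sufficiently close rational state then gives the same outputs. The samples on which a pattern occurs thus form a countable union of Borel sets.

We first count the behaviours of one node by the classical hyperplane recursion [6]. The bound is kept in the form that appears midway through the usual estimate of a binomial sum, with a free parameter $\lambda$. In this form it multiplies directly over the nodes, and its logarithm is linear in $m$.

**Lemma 4.1.** Let $f_1,\ldots,f_m$ be linear functionals on a real vector space $V$ of dimension $d$, and let $0<\lambda\le1$. As $w$ ranges over $V$, the binary word recording which $f_i(w)$ are positive takes at most $\lambda^{-d}(1+\lambda)^m$ values.

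*Proof.* We use induction on $m$, the case $m=0$ being clear. Each word for $f_1,\ldots,f_{m-1}$ is produced by a convex set of vectors and has one or two extensions. If it has two, then $f_m\ne0$ and this convex set meets $\ker f_m$. The word is then also produced within $\ker f_m$, which has dimension $d-1$. The number of words of length $m$ is therefore at most

$$\lambda^{-d}(1+\lambda)^{m-1}+\lambda^{-(d-1)}(1+\lambda)^{m-1}=\lambda^{-d}(1+\lambda)^m.\qquad\square$$

**Lemma 4.2.** For $0<\lambda\le1$,

$$\Pi_H(m)\le\lambda^{-W}(1+\lambda)^{nm}\le\lambda^{-W}e^{\lambda nm}.$$

*Proof.* Fix $m$ examples and, as in [3,14], list the outputs on them one node at a time. Once the outputs of nodes $1,\ldots,j-1$ are given, the $m$ vectors entering node $j$ are fixed. By lemma 4.1 its outputs then have at most $\lambda^{-d(j)}(1+\lambda)^m$ possibilities. The complete list determines the error pattern, whichever nodes are the output nodes. Multiplying over $j$ gives the result. □

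The main theorem now follows by substitution.

**Theorem 4.3.** Consider a feedforward linear threshold network with $n$ computation nodes, $W$ weights and any number of outputs. Let $0<\epsilon,\delta<1$ and $0<\gamma\le1$. For any distribution $\nu$, each of the following holds with probability at least $1-\delta$.

(a) Every state with observed error zero has actual error less than $\epsilon$, provided

$$m\ge\frac1{\epsilon(1-\epsilon)}\left[\ln\frac1\delta+W\ln\frac{4n}{\epsilon^2}\right].$$

(b) Every state with observed error at most $(1-\gamma)\epsilon$ has actual error less than $\epsilon$, provided

$$m\ge\frac4{\gamma^2\epsilon(1-\epsilon)}\left[\ln\frac1\delta+W\ln\frac{8n}{\gamma^2\epsilon^2}\right].$$

(c) Every state with observed error at most $\epsilon/2$ has actual error less than $\epsilon$, provided

$$m\ge\frac{32}\epsilon\left[\ln\frac1\delta+W\ln\frac{64n}\epsilon\right].$$

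*Proof.* By theorem 3.2 and lemma 4.2, the probability of failure is at most

$$\lambda^{-W}e^{-(r-2n\lambda)m},$$

with $r$ as in the table. In (a) we have used $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$, and in (c) we have taken $\gamma=1/2$. Choose $\lambda$ as shown.

| | $r$ | $\lambda$ | $r-2n\lambda$ |
|---|---|---|---|
| (a) | $\epsilon-\epsilon^2/2$ | $\epsilon^2/(4n)$ | $\epsilon(1-\epsilon)$ |
| (b) | $\gamma^2\epsilon/4$ | $\gamma^2\epsilon^2/(8n)$ | $\gamma^2\epsilon(1-\epsilon)/4$ |
| (c) | $\epsilon/16$ | $\epsilon/(64n)$ | $\epsilon/32$ |

In each case the condition on $m$ says exactly that the bound is at most $\delta$. □

Part (c) is (1). It remains to check the other statements of [14] in their original form.

**Corollary 4.4.** Samples of size at least (2) and (3) give the conclusions of theorem 4.3(a) and (b) respectively, with probability greater than $1-\delta$. This remains true with $W$ in place of $W+n$.

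*Proof.* For $u\ge e$ we have $\ln(nu)\le(1+\ln n)\ln u\le\log_2(en)\ln u$. Taking $u=(6/\epsilon)^4$ and $u=64/(\gamma^2\epsilon^3)$ gives

$$\ln\frac{4n}{\epsilon^2}\le4\log_2(en)\ln\frac6\epsilon,\qquad \ln\frac{8n}{\gamma^2\epsilon^2}\le3\log_2(en)\ln\frac4{\gamma^{2/3}\epsilon}.$$

Also $1-\sqrt\epsilon\le1-\epsilon$. Apply theorem 4.3 with $\delta/1.3$ and $\delta/4$ respectively in place of $\delta$. □

The dimension bound was not needed above, but it too follows from lemma 4.2.

**Corollary 4.5.** The VC dimension of $H$ is at most $2W\log_2(en)$.

*Proof.* Suppose that $\Pi_H(D)=2^D$. If $n=1$, take $\lambda=1/e$. Since $1+1/e<\sqrt2$, we get $2^{D/2}\le e^W$. If $n\ge2$, take $\lambda=(en)^{-3/2}$. Since $n\lambda\le(2e^3)^{-1/2}<(\ln2)/4$, we get $2^{3D/4}\le(en)^{3W/2}$. In both cases $D\le2W\log_2(en)$. □

## 5. Conclusions

The sample-size bounds of [14] follow from one cancellation identity, Markov's inequality and the hyperplane recursion. They hold for every distribution and simultaneously for all states of the network, so they apply to any training algorithm.

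The main saving is lemma 3.1, which replaces two separate generalization theorems. It needs no binomial estimate, Hoeffding or Chernoff bound, convexity lemma, or tuning of the length of the second sample. A smaller saving comes from keeping $\lambda$ free. This removes Sauer's lemma [12], the optimization over the in-degrees, the passage through the VC dimension, and the need to solve an inequality involving both $m$ and $\ln m$. The product $\log n\,\log(1/\epsilon)$ in (2) and (3) also becomes a sum, as (1) requires.

Theorem 3.2(b) is the probability bound quoted in [14] without its leading factor 4. The relative deviation inequalities of [2,11] say more, because they allow $\gamma$ to vary with the actual error of the hypothesis. That generality is not needed for the sample sizes, and we leave open whether it can be obtained by a similar cancellation.
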